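# Locally private online change point detection with an unknown jump size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monitoring a multivariate nonparametric regression function when each observation is released under local differential privacy. The procedure of Berrett and Yu (2021) is tuned to the size of the jump, and its delay grows with the square of a known bound on the regression function. We remove both requirements and determine, up to constants, which delays a single procedure can achieve simultaneously over jump sizes. The answer depends on interaction. Non-interactive mechanisms obey a Kraft-type inequality and must lose a logarithmic factor at some jump size. At any fixed detection probability, a sequentially interactive mechanism matches the best procedure that knows the jump size. For a known jump size, our bounds close the logarithmic gap left by Berrett and Yu, and improve their delay polynomially when the noise is small.

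## 1 Introduction

In classical online change point detection, not knowing the size of the change is a minor difficulty, since the same data can be scanned at many bandwidths. Under local differential privacy (LDP), each user randomises their record once. The bandwidth and the truncation level are built into this randomisation, and are chosen before the change has happened. This raises two questions:

- how quickly can one privacy mechanism detect jumps of all sizes;
- and does it help to let the mechanism react to earlier reports?

We work in the model of Berrett and Yu (2021). User $i$ holds $(X_i,Y_i)\in\mathcal X\times\mathbb R$, where $\mathcal X=[0,1)^d$. The functions $m_i(x)=\mathbb E(Y_i\mid X_i=x)$ are $L$-Lipschitz and the noise is $\sigma$-sub-Gaussian. After an unknown time $\Delta$, the regression function jumps by $\kappa=\|m_{\Delta+1}-m_\Delta\|_\infty$.

User $i$ releases a report $Z_i$ in a standard Borel space. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$ and a public random seed independent of the data. A *sequentially interactive* $\alpha$-LDP mechanism draws $Z_i$ from an $\mathcal F_{i-1}$-measurable channel $Q_i$ satisfying
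$$Q_i(\cdot\mid x,y)\le e^\alpha Q_i(\cdot\mid x',y')\quad\text{for all }(x,y),(x',y').$$
The mechanism is *non-interactive* if every $Q_i$ is $\mathcal F_0$-measurable. A *procedure* is a mechanism together with a stopping time $\hat t$. Throughout, $\alpha\le1$, and the probability of ever raising a false alarm must be at most $\gamma\le1/4$.

For constant $L$, $\|m_i\|_\infty\le M_0$ and a bandwidth of order $\kappa$, Theorem 1 of Berrett and Yu (2021) gives, with probability $1-\gamma$, a delay of order
$$\frac{M_0^2+\sigma^2\log(2+\sigma/\kappa)}{\alpha^2\kappa^{2+2d}}\,\log\frac{\Delta}{\kappa^{2d}\gamma}.\tag{1}$$
Their lower bound, stated for $M_0\le\sigma$, is of order $\sigma^2\alpha^{-2}\kappa^{-2-2d}\log(1/\gamma)$.

### 1.1 Summary of contributions and related literature

We say that the jump has *scale* $j\in\mathbb Z$ if $L2^{-j}\le\kappa<L2^{1-j}$, and we write
$$n(\kappa)=\frac{\kappa^2+\sigma^2\log(e+\sigma/\kappa)}{\alpha^2\kappa^2}\max\{1,L/\kappa\}^{2d}.$$

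Firstly, for any weights with $\sum_jw_j\le1$, a non-interactive procedure has delay of order $n(\kappa)\log(\Delta/\gamma)/w_j$ at every scale $j$ (Theorem 1). The regression functions need no known bound. If the scale is known, we may take $w_j=1$, which replaces $M_0^2$ in (1) by $\kappa^2$. For $M_0\asymp1$ and $\sigma\lesssim\kappa$, this improves $\kappa^{-2-2d}$ to $\kappa^{-2d}$.

Secondly, an interactive procedure detects every jump $\kappa<2L$, with probability $1-\beta$, within a delay of order
$$n(\kappa)\{\log(\Delta/\gamma)+\log(e+\sigma/\kappa)\log(1/\beta)\}\tag{2}$$
(Theorem 2). For fixed $\beta$, this is of order $n(\kappa)\log(\Delta/\gamma)$, as if $\kappa$ were known.

Thirdly, for change points that are large relative to the delays, every procedure is matched up to constants, at all scales $j\ge0$ at once, by our procedure of the same type with suitable weights (Theorem 3 and Corollary 4). In particular, interaction strictly helps. This qualifies the conclusion of Berrett and Yu, reached for a tuned bandwidth and up to logarithms, that interaction is unnecessary. Appendix A gives the minimax delay at every horizon when the scale is known and $L\le\sigma$.

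Later work on private change point analysis covers locally private offline localisation for networks (Li, Berrett and Yu, 2022) and for known distributions (Yadav et al., 2026), and sequential detection under central privacy (Xie and Zhang, 2025). We know of no earlier improvement on (1). Cai, Chakraborty and Vuursteen (2025) prove a logarithmic cost for adapting to smoothness in private density estimation, which is the closest analogue of our non-interactive lower bound. Gains from interaction in offline problems appear in Berrett and Butucea (2020) and Butucea, Rohde and Steinberger (2023).

Several of our tools are borrowed. Shifted remainders of the response were used for private mean estimation by Li, Berrett and Yu (2023); see also Miao (2026). Our interactive scores follow the data-efficient CUSUM of Banerjee and Veeravalli (2013), and concentrating samples on a suspicious stream goes back at least to Dragalin (1996). The lower bounds start from the change of measure of Lai (1998), and from the contraction argument and three-point laws of Duchi, Jordan and Wainwright (2018). Without privacy, the $\log\Delta$ term appears in the lower bounds of Saha and Ramdas (2026) and Liu, Prinster and Orabona (2026). The main new ingredients are the rule by which nested cells share the privacy budget, and a Fourier inequality showing that no mechanism shares it better.

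## 2 Methodology

The procedures know $L$, $\sigma$ and a lower bound $c_{\min}$ on the design density. For $j\in\mathbb Z$, let $\mathcal A_j$ be the dyadic partition of $\mathcal X$ into cubes of side $h_j=\min\{1,2^{-j-3}\}$, and put
$$\kappa_j=L2^{-j},\qquad p_j=c_{\min}h_j^d,\qquad\lambda_j=\max\{1,\log_2(\sigma/\kappa_j)\}.$$
The *truncation level* $\tau_j$ is the smallest element of $\{2^k:k\in\mathbb Z\}$ that is at least $8\max\{\kappa_j,\sigma\sqrt{\lambda_j}\}$. Let
$$r_j=\kappa_j/(12\tau_j),\qquad n_j=(\alpha r_jp_j)^{-2}.$$
Then $n_j\asymp n(\kappa)$ for jumps of scale $j$, and $|\mathcal A_j|\le n_j$. Since $\tau_{j+1}\ge\tau_j/2$, the sequence $r_j$ is non-increasing, and $n_{j+1}\ge4n_j$ for $j\ge0$.

The constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d$ and $c_{\min}$. We fix $C_0=2\times10^8$ and make no attempt to optimise it.

**The privacy mechanism.** Each user forms a vector $v\in\mathbb R^N$ with $\|v\|_1\le9$, whatever their data. With $V=27/\alpha$, they release $Z$, where
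$$\mathbb P(Z=Vz\mid v)=2^{-N}(1+\langle z,v\rangle/V),\qquad z\in\{-1,1\}^N.$$
This is a standard form of randomised response (cf. Bassily and Smith, 2015). It is $\alpha$-LDP because $(1+\alpha/3)/(1-\alpha/3)\le e^\alpha$, and it satisfies $\mathbb E(Z\mid v)=v$. We say that the user *reports* $v$.

**The non-interactive detection method.** Let $f_{\tau,0}\equiv1$. For $\ell=1,2,3$, let $f_{\tau,\ell}(y)$ be the fractional part of $y/(12\tau)+\ell/3$. At least two of these three functions are affine near any given value, so a median removes the need to locate the regression function.

Given weights with $\sum_{j\in\mathbb Z}w_j\le1$, set $q_j=2^{\lceil\log_2(1/w_j)\rceil}$ whenever $w_j>0$. Give each such scale a residue class of users modulo $q_j$, with the classes disjoint. They can be chosen greedily in increasing order of $q_j$, as in Kraft's inequality, because $\sum_j1/q_j\le1$.

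> **Algorithm 1.**
>
> 1. A user assigned to scale $j$ reports $\big(\mathbb 1\{X_i\in A\}f_{\tau_j,\ell}(Y_i)\big)_{A\in\mathcal A_j,\,0\le\ell\le3}$.
> 2. At time $t$, consider each scale $j$ with at least $k_{j,t}=\lceil C_0n_j\log(t/\gamma)\rceil$ reports. Let $\bar Z$ and $\bar Z'$ be the averages of its first and last $k_{j,t}$ reports.
> 3. Stop if, for some such $j$ and some $A\in\mathcal A_j$,
> $$\operatorname*{median}_{\ell=1,2,3}|\bar Z'_{A,\ell}-\bar Z_{A,\ell}|>r_j\bar Z_{A,0}/2.$$

**The interactive detection method.** Let $\psi_\tau(y)=(12\tau)^{-1}y\,\mathbb 1\{|y|\le4\tau\}$. Summing a geometric series gives
$$\sum_{k\in\mathbb Z}|\psi_{2^k}(y)|\le2/3.\tag{3}$$
Thus, once the responses are centred, one user can serve all truncation levels at once. Call two scales *rivals* if they have the same truncation level and are congruent modulo 3. Only rivals will compete for users.

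The algorithm runs one phase for each $H\in\{4,8,16,\dots\}$. In phase $H$, let $J$ be the largest $j\ge0$ with $6C_0n_j\log(H/\gamma)\le H$, and skip the phase if there is none. Set
$$u=\min_{0\le j\le J}\tau_j,\quad R=16\max_{0\le j\le J}\tau_j,\quad b=10\log\frac H\gamma,\quad\eta_j=\frac{r_jp_j}{5V^2},\quad\iota_j=\frac{\eta_j^2V^2}{2}=\frac1{36450\,n_j}.$$

> **Algorithm 2, phase $H$.** The input is a sequence of weights $w_j\in[0,1]$, $j\ge0$.
>
> 1. *Centring, $H/4<i\le H/2$.* Split $\mathbb R/R\mathbb Z$ into half-open arcs of length $u$. Users report the indicator vector of the pair formed by the cell of $\mathcal A_J$ containing $X_i$ and the arc containing $Y_i$. On each cell, let $\hat m$ be the midpoint of an arc with the largest average report. From now on, $U_i\in[-R/2,R/2)$ denotes $Y_i-\hat m(X_i)$ modulo $R$.
> 2. *Calibration, $H/2<i\le H$.* For each $0\le j\le J$, a separate group of $\lceil C_0n_j\log(H/\gamma)\rceil$ users reports $\mathbb 1\{X_i\in A\}$ and $\mathbb 1\{X_i\in A\}\psi_{\tau_j}(U_i)$ for all $A\in\mathcal A_j$. Call the averages $\hat\mu_A$ and $\hat\nu_A$. Give each cell two scores $S_{A,s}=0$, $s=\pm1$.
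> 3. *Monitoring, $H<i\le4H$.* A cell is *awake* if one of its scores is non-negative. It is *queried* if it is awake and lies in no larger awake cell of a rival scale. User $i$ reports $\mathbb 1\{X_i\in A\}\psi_{\tau_j}(U_i)$ for all queried $A\in\mathcal A_j$, $0\le j\le J$. Call the released coordinates $Z_{i,A}$. Each score then takes one of three steps.
>    - *Sleep:* if $S_{A,s}<0$, add $w_j\iota_j/4$.
>    - *Update:* if $S_{A,s}\ge0$ and $A$ is queried, add $W_i=\eta_j\{s(Z_{i,A}-\hat\nu_A)-r_j\hat\mu_A/2\}$.
>    - *Wait:* otherwise, leave it unchanged.
>
> Stop when any score in any phase reaches the threshold $b$ of that phase.

The calibration groups fit into $H/2$ users because $n_{j+1}\ge4n_j$. Queried cells of rival scales are disjoint, so by (3) a monitoring vector has $\ell_1$-norm at most 2. Each user belongs to at most one centring stage, one calibration stage and two monitoring stages. They report the concatenation of their vectors, whose norm is at most $1+4/3+4\le9$. Both algorithms are therefore $\alpha$-LDP.

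## 3 Theory

Section 3.1 states the model, Section 3.2 bounds the delays of the two algorithms, and Section 3.3 gives the matching lower bounds.

### 3.1 Assumptions

**Assumption 1 (Setup).** The pairs $(X_i,Y_i)$ are independent. The $X_i$ share an unknown law $\mu$ with $\mu(A)\ge c_{\min}\operatorname{vol}(A)$ for all dyadic cubes $A\subset\mathcal X$. Each $m_i$ is $L$-Lipschitz for the sup-norm on $\mathbb R^d$. For some $\sigma>0$, the errors $\xi_i=Y_i-m_i(X_i)$ satisfy $\mathbb E(e^{t\xi_i}\mid X_i)\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$.

**Assumption 2 (No change point).** All the $m_i$ coincide.

**Assumption 3 (One change point).** We have $m_i=m_1$ for $i\le\Delta$ and $m_i=m_{\Delta+1}\ne m_1$ for $i>\Delta$.

As in Berrett and Yu (2021), the law of the noise may vary with time, and such variation must not trigger an alarm. Unlike there, $\|m_i\|_\infty$ is unrestricted.

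### 3.2 Online change point detection with an unknown jump size

**Theorem 1 (Non-interactive).** Let Assumption 1 hold, and let $\hat t$ be the output of Algorithm 1 with $\sum_{j\in\mathbb Z}w_j\le1$. Under Assumption 2, $\mathbb P(\hat t<\infty)\le\gamma$. Under Assumption 3, if the jump has scale $j\in\mathbb Z$ and
$$\epsilon=\Big\lceil\frac{Cn_j}{w_j}\log\frac\Delta\gamma\Big\rceil\le\Delta,$$
then $\mathbb P(\Delta<\hat t\le\Delta+\epsilon)\ge1-\gamma$.

For example, $w_j\propto\{(|j|+2)\log^2(|j|+2)\}^{-1}$ covers every $\kappa>0$.

**Theorem 2 (Interactive).** Let Assumption 1 hold, and let $\hat t$ be the output of Algorithm 2 with weights satisfying
$$\sum_{j\ge0:\,\tau_j=\tau}w_j\le1\quad\text{for every }\tau.\tag{4}$$
Under Assumption 2, $\mathbb P(\hat t<\infty)\le\gamma$. Under Assumption 3, if the jump has scale $j\ge0$, $\beta\in[\gamma,1/4]$ and
$$\epsilon=\Big\lceil Cn_j\Big\{\log\frac\Delta\gamma+\frac1{w_j}\log\frac1\beta\Big\}\Big\rceil\le\Delta,$$
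then $\mathbb P(\Delta<\hat t\le\Delta+\epsilon)\ge1-\beta$.

Interaction helps in two ways. The factor $1/w_j$ no longer multiplies $\log(\Delta/\gamma)$, and the weights are constrained only within each truncation level.

The choice $w_j=1/(9\lambda_j)$ satisfies (4). Indeed, a level $\tau$ contains at most one scale with $\kappa_j\ge\sigma$. Its other scales have $\lambda_j\in(x/4,x]$, where $x=\{\tau/(8\sigma)\}^2\ge1$, and there are at most $2x$ of them. This choice gives (2). Since $\lambda_j\le\log n_j\le\log\Delta$, the delay is of order $n(\kappa)\log(\Delta/\gamma)$ for fixed $\beta$.

### 3.3 Optimality and the value of interaction

Fix $\gamma\le\beta\le1/4$, a positive integer $H$ and a finite set $\mathcal J\subset\mathbb Z$.

**Definition 1.** A procedure *achieves* the positive integers $(\epsilon_j)_{j\in\mathcal J}$ at horizon $H$ if the following hold for all models satisfying Assumption 1. Under Assumption 2, $\mathbb P(\hat t<\infty)\le\gamma$. Under Assumption 3, with $H\le\Delta<2H$ and a jump of scale $j\in\mathcal J$, $\mathbb P(\Delta<\hat t\le\Delta+\epsilon_j)\ge1-\beta$.

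**Theorem 3 (Lower bound).** Suppose that a sequentially interactive $\alpha$-LDP procedure achieves $(\epsilon_j)_{j\in\mathcal J}$ at horizon $H$, with all $\epsilon_j\le H$. Put $\Lambda_j=\log\{H/(\epsilon_j\gamma)\}$. Then:

(a) $\epsilon_j\ge cn_j\Lambda_j$ for every $j\in\mathcal J$;

(b) $\displaystyle\sum_{j\in\mathcal J:\,j\ge0,\,\tau_j=\tau}\frac{n_j\log(1/\beta)}{\epsilon_j}\le C$ for every $\tau$;

(c) if the mechanism is non-interactive, $\displaystyle\sum_{j\in\mathcal J:\,j\ge0}\frac{n_j\Lambda_j}{\epsilon_j}\le C$.

**Corollary 4.** Let $H\ge C$ and $\mathcal J\subset\{0,1,\dots\}$. If a procedure achieves $(\epsilon_j)_{j\in\mathcal J}$ with all $\epsilon_j\le\sqrt H$, then Algorithm 2 with suitable weights achieves $(\lceil C\epsilon_j\rceil)_{j\in\mathcal J}$. If the procedure is non-interactive, so does Algorithm 1.

*Proof.* Here $\Lambda_j\ge\frac12\log(H/\gamma)$. For Algorithm 2, take $w_j=n_j\log(1/\beta)/(C\epsilon_j)$ on $\mathcal J$ and use (a) and (b). For Algorithm 1, take $w_j=n_j\Lambda_j/(C\epsilon_j)$ and use (c). All other weights are zero. ∎

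The proof of (a) uses only $m_1\equiv0$, so it applies to the bounded class of Berrett and Yu. It shows that the factors $\log(e+\sigma/\kappa)$ and $\log\Delta$, both absent from their lower bound, are necessary for large $\Delta$.

To compare the two types of mechanism, fix $\alpha,\sigma,L$ and $\beta=\gamma$, and let $H\to\infty$. The set $\mathcal J=\{j\ge0:n_j\le H^{1/4}\}$ has order $\log H$ elements.

- With the scale known, the optimal delay is of order $n_j\log H$.
- Algorithm 2 attains this order for all $j\in\mathcal J$ at once.
- By (c), every non-interactive procedure has $\epsilon_j\gtrsim n_j\log^2H$ for some $j\in\mathcal J$. Algorithm 1 with equal weights attains this order.

This separation persists for bounded regression functions. One truncation level contains order $\log H$ scales of $\mathcal J$, and on these the proof of (c) can be run with $m_1\equiv0$, by Lemma 9(iii).

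## 4 Conclusions

Locally private change detection needs no bound on the regression function, because it suffices to know the baseline modulo a period. It also needs no knowledge of the jump size, and at a fixed detection probability interaction makes this adaptation free.

Corollary 4 requires $\epsilon_j\le\sqrt H$. Any fixed power below one would do, with different constants. For earlier change points, our bounds may differ by a logarithmic factor, except in the setting of Appendix A. Sharp constants and the regime $\alpha>1$ are not addressed.

## A A known jump size and an early change point

When the scale is known and $L\le\sigma$, the logarithm in (1) and the required number of pre-change observations can both be reduced to their optimal orders.

**Theorem 5.** Let Assumption 1 hold with $L\le\sigma$, and fix $j\in\mathbb Z$. There is a non-interactive procedure with false alarm probability at most $\gamma$ such that, for jumps of scale $j$ and all $\Delta\ge Cn_j\log(1/\gamma)$,
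$$\mathbb P\Big(\Delta<\hat t\le\Delta+Cn_j\log\frac{\Delta}{n_j\gamma}\Big)\ge1-\gamma.$$
Conversely, if any procedure achieves a finite $\epsilon_j$ at horizon $H$, then $H\ge cn_j\log(1/\gamma)$ and $\epsilon_j\ge cn_j\log\{H/(n_j\gamma)\}$.

The procedure, given in Appendix D, avoids a union bound over cells by using public random signs, an idea from Acharya et al. (2019). The argument that $H$ must be large has a non-private counterpart in Tang et al. (2026).

## B Proofs of main results

For the analysis, we let each mechanism continue after its alarm.

### Proof of Theorem 1

**Step 1.** Each scale considered at time $t$ has at least $|\mathcal A_j|$ reports of its own, so at most $8t$ coordinate averages are formed at that time. By Lemma 8, with probability at least $1-\sum_{t\ge1}16t(\gamma/t)^{10}\ge1-\gamma$, every average ever formed at any scale $j$ is within $r_jp_j/100$ of its mean. We work on this event. The threshold for a cell $A\in\mathcal A_j$ then lies between $0.49\,r_j\mu(A)$ and $0.51\,r_j\mu(A)$.

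**Step 2.** Fix $A\in\mathcal A_j$ and $x_A\in A$. The discontinuities of $f_{\tau_j,1},f_{\tau_j,2},f_{\tau_j,3}$ partition $4\tau_j\mathbb Z$. Hence at least two of these functions are affine on the interval $m_1(x_A)\pm3\tau_j/2$. This interval contains $m_1(x)\pm5\tau_j/4$ for all $x\in A$, so (9) of Lemma 7 applies to both functions.

If no change has occurred by time $t$, these two indices have $|\bar Z'_{A,\ell}-\bar Z_{A,\ell}|\le0.03\,r_j\mu(A)$. The median obeys the same bound, and there is no alarm.

**Step 3.** Let the jump have scale $j$, and put $t=\Delta+q_jk_{j,2\Delta}$. For large $C$, we have $t\le\Delta+\epsilon\le2\Delta$. At time $t$, the first $k_{j,t}$ reports of scale $j$ precede the change and the last $k_{j,t}$ follow it. Since $\kappa<2\kappa_j\le\tau_j/4$, (9) still applies. On the cell $A^*$ of Lemma 6, the median is therefore at least $(0.75-0.03)\,r_j\mu(A^*)$, and the algorithm stops. ∎

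### Proof of Theorem 2

In Steps 1 and 2, fix a phase $H$ such that no change occurs up to time $H$.

**Step 1 (centring and calibration).** For $0\le j\le J$, we have $8\max\{\kappa_J,\sigma\}\le\tau_j\le L/(12r_J)$. Hence $R/u\le2^J/r_J\le H$, and there are at most $H^2$ centring averages. There are at most $H$ calibration averages and at most $H$ scores.

Each average consists of $\pm V$ variables whose conditional means are fixed at the start of their stage. They are therefore conditionally independent. Let $\mathcal E_H$ be the event that every average is within $r_jp_j/100$ of its conditional mean, with $j=J$ for centring. Lemma 8 gives
$$\mathbb P(\mathcal E_H^c)\le4H^2(\gamma/H)^{10}.$$

Take $A\in\mathcal A_J$ and $x_A\in A$. By Chebyshev's inequality, given $X_i\in A$, the response lies in $m_1(x_A)\pm u/2$ with probability at least $8/9$. This interval meets at most two arcs. One of them has expected average at least $4\mu(A)/9$, while every arc missing the interval has expected average at most $\mu(A)/9$.

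On $\mathcal E_H$, the chosen arc thus meets the interval, and $\hat m(x)$ is within $2u$ of $m_1(x)$ modulo $R$. Since $u\le\tau_j$ and $4\tau_j<R/2$, the map $Y_i\mapsto\psi_{\tau_j}(U_i)$ is affine with slope $1/(12\tau_j)$ on $m_1(X_i)\pm2\tau_j$. So (9) applies to it.

**Step 2 (drift).** We condition on $\mathcal F_H$ and work on $\mathcal E_H$. Consider a score $S_{A,s}$ of scale $j$. We have $|W_i|\le3V\eta_j\le1$, so the score never falls below $-1$.

Suppose that $\|m_i-m_1\|_\infty\le2\kappa_j$. By (9) and the definition of $\mathcal E_H$, at an update step
$$\Big|\frac{\mathbb E(W_i\mid\mathcal F_{i-1})}{\eta_j}-\frac{s}{12\tau_j}\int_A(m_i-m_1)\,d\mu+\frac{r_j\mu(A)}2\Big|\le\frac{r_j\mu(A)}{40}.$$
Define $M^\pm_{t_0,t}=\sum(\pm W_i+\iota_j)$, summing over the update steps of this score in $(t_0,t]$. Hoeffding's lemma bounds the conditional log moment generating function of $\pm W_i$, at 1, by its conditional mean plus $\iota_j$. Also $\eta_jr_jp_j/5=2\iota_j$. We obtain two facts.

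- (N) While $\|m_i-m_1\|_\infty\le\kappa_j/4$, the conditional mean of $W_i$ is at most $-2\iota_j$, so $\exp(M^+_{t_0,t})$ is a supermartingale in $t$.
- (P) If the jump has scale $j$ and $(A,s)=(A^*,s^*)$ is given by Lemma 6, the conditional mean of $W_i$ is at least $2\iota_j$ for $i>\Delta$, so $\exp(M^-_{\Delta,t})$ is a supermartingale.

**Step 3 (false alarms).** Under Assumption 2, suppose that a score reaches $b$ at time $t$. Let $t_0$ be the time of its last sleep step, or $H$ if there was none. The score is at most 1 at time $t_0$, so $M^+_{t_0,t}\ge b-1$.

By (N), Ville's inequality and a union bound over scores and $t_0$, phase $H$ raises an alarm with probability at most
$$\mathbb P(\mathcal E_H^c)+3H^2e^{1-b}\le\gamma/H.$$
Summing over phases gives $\gamma/2$. Under Assumption 3, the first $\Delta$ laws extend to a model with no change, so $\mathbb P(\hat t\le\Delta)\le\gamma/2$ as well.

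**Step 4 (delay).** Take the phase with $H\le\Delta<2H$. Since $\epsilon\le\Delta$, we have $\Delta+\epsilon\le4H$ and, for large $C$, $j\le J$.

Call $S_{A^*,s^*}$ the *target*. Call a score a *blocker* if its cell contains $A^*$ and has a rival scale $j'<j$. Then $j'\le j-3$, so $\kappa\le\kappa_{j'}/4$. Thus (N) holds for every blocker even after the change.

Put $\ell=\log(8/\beta)$. By Step 3 and Ville's inequality, outside an event of probability $\gamma/2+\mathbb P(\mathcal E_H^c)+\beta/8+He^{-b}\le\beta$, we have $\hat t>\Delta$ and
$$\sup_tM^-_{\Delta,t}\le\ell\ \text{ for the target},\qquad\sup_tM^+_{\Delta,t}\le b\ \text{ for every blocker}.\tag{5}$$
Suppose in addition that $\hat t>\Delta+\epsilon$. Then all scores lie in $[-1,b)$ throughout $[\Delta,\Delta+\epsilon]$. We count the three kinds of step that the target takes in $(\Delta,\Delta+\epsilon]$.

*Updates.* If there are $N_1$ of them, (5) gives $b\ge-1+\iota_jN_1-\ell$.

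*Sleep steps.* If there are $N_2\ge1$ of them, the target is at most 1 just after the last one. Hence (5) gives $1\ge-1+N_2w_j\iota_j/4-\ell$.

*Waiting steps.* Whenever the target waits, the largest awake cell of a rival scale containing $A^*$ is queried, so some blocker is updated. Consider a blocker of scale $j'$ with $N'$ updates. Its sleep steps add at most $\epsilon w_{j'}\iota_{j'}/4$ in total, so its increments $W_i$ sum to at least $-1-b-\epsilon w_{j'}\iota_{j'}/4$. By (5),
$$N'\le3b/\iota_{j'}+\epsilon w_{j'}/4.$$
There are two blockers per scale, and $\sum_{0\le j'<j}\iota_{j'}^{-1}\le\iota_j^{-1}/3$. By (4), the target waits at most $2b/\iota_j+\epsilon/2$ times.

Adding the three counts gives
$$\frac\epsilon2\le\frac1{\iota_j}\Big\{3b+1+\ell+\frac{4(2+\ell)}{w_j}\Big\},$$
which contradicts the definition of $\epsilon$ when $C$ is large. ∎

### Proof of Theorem 3

**Step 1 (construction).** Let $X$ be uniform on $\mathcal X$. Fix a smooth function $\phi$ on $\mathbb R^d$, supported in $[0,1]^d$, with $\int\phi=0$, $\|\phi\|_\infty=1$ and Lipschitz constant $K_0$. Put $\delta_j=2K_02^{-j}$, and let $j_0$ be the least $j$ with $\delta_j\le1/2$.

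For $\theta=(x_0,a,\rho)\in[0,1/2]^d\times\mathbb R\times[-L/2,L/2]$, set
$$g(x)=\kappa_j\phi\{(x-x_0)/\delta_j\}\ \text{ if }j\ge j_0,\qquad g\equiv\kappa_j\ \text{ if }j<j_0.$$
Then $g$ is $L/2$-Lipschitz and $\|g\|_\infty=\kappa_j$. We define laws $P=P_{j,\theta}$ and $P'=P'_{j,\theta}$ whose regression functions differ by $g$.

If $\lambda_j<4$, then $r_j\asymp1$. Let $Y=a+\rho(X-x_0)_1$ under $P$, and add $g(X)$ to this under $P'$.

If $\lambda_j\ge4$, call $j$ *noisy*. Let $\lambda$ be the least $\lambda_{j'}$ among noisy $j'\in\mathbb Z$ with $\tau_{j'}=\tau_j$, and put
$$y_*=\sigma\sqrt\lambda/4\asymp\tau_j,\qquad p_*=\sigma2^{-\lambda}/y_*\le1/8.$$
Given $X=x$, let $Y-a$ equal $\pm y_*$ with probabilities $p_*$ each under $P$, and with probabilities $p_*\pm g(x)/(2y_*)$ under $P'$. Otherwise $Y=a$. These probabilities are valid because $\kappa_j\le p_*y_*$.

To check sub-Gaussianity, note that $2p_*e^{4y_*^2/\sigma^2}=8\lambda^{-1/2}2^{-\lambda}e^{\lambda/4}\le1$. Hence $2p_*(2y_*)^{2k}\le k!\,\sigma^{2k}$ for all $k$. Symmetrisation gives, under either law,
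$$\mathbb E(e^{t\xi}\mid X)\le1+2p_*\{\cosh(2ty_*)-1\}\le\sum_{k\ge0}\frac{k!\,(t\sigma)^{2k}}{(2k)!}\le e^{t^2\sigma^2/2}.$$

**Step 2 (information in one report).** For an $\alpha$-LDP channel $Q$, put $Q^*=Q(\cdot\mid0,0)$, and let $1+F_z(x,y)$ be a jointly measurable density of $Q(\cdot\mid x,y)$ with respect to $Q^*$. We may take it in $[e^{-\alpha},e^\alpha]$, so that $|F_z|\le2\alpha$. Bounding by the $\chi^2$-divergence, both Kullback–Leibler divergences between the output laws under $P$ and $P'$ are at most
$$I_{j,\theta}(Q)=e\int\Big\{\int F_z\,d(P'-P)\Big\}^2Q^*(dz).$$
Lemma 9 controls these quantities.

**Step 3 (disjoint windows).** Fix $j$ and $\theta$. Let $K=\lfloor H/\epsilon_j\rfloor\ge H/(2\epsilon_j)$, and $\Delta_k=H+(k-1)\epsilon_j$ for $1\le k\le K$. Under $\mathbb P_\infty$ all observations have law $P$. Under $\mathbb P_k$ they switch to $P'$ after time $\Delta_k$.

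The events $E_k=\{\Delta_k<\hat t\le\Delta_k+\epsilon_j\}$ satisfy $\mathbb P_k(E_k)\ge1-\beta$ and $\sum_k\mathbb P_\infty(E_k)\le\gamma$. On $\mathcal F_{\Delta_k+\epsilon_j}$, we use the chain rule and the inequality
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(E)\log\{1/\mathbb P'(E)\}-\log2.\tag{6}$$
Taking $E=E_k$, summing over $k$ and applying Jensen's inequality gives
$$\sum_{k=1}^K\ \sum_{i=\Delta_k+1}^{\Delta_k+\epsilon_j}\mathbb E_kI_{j,\theta}(Q_i)\ge K\Big\{\frac34\log\frac K\gamma-\log2\Big\}\ge\frac{H\Lambda_j}{16\epsilon_j}.\tag{7}$$
Taking $E=E_k^c$, with the two measures exchanged, gives
$$\sum_{i=H+1}^{2H}\mathbb E_\infty I_{j,\theta}(Q_i)\ge K\Big\{\frac34\log\frac1\beta-\log2\Big\}\ge\frac{H\log(1/\beta)}{8\epsilon_j}.\tag{8}$$

**Step 4 (conclusion).** By Lemma 9(i), the left side of (7) is at most $CH/n_j$. Taking $\theta=0$ proves (a).

Since $\Lambda_j\ge\log(1/\beta)$, part (a) bounds each individual term in (b) and (c). We may therefore discard the scales $0\le j<j_0$. In (b), we may also discard the scales that are not noisy, as each level contains at most five of them.

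For (b), draw $\theta$ as in Lemma 9(iii). Then $\mathbb P_\infty$ does not depend on $(j,\theta)$. Multiply (8) by $n_j$, average over $\theta$ and sum over $j$. The left side is at most $CH$, which proves (b).

For (c), the law of $Q_i$ does not depend on the data, so every $\mathbb E_k$ in (7) is the expectation over the seed. The same argument applied to (7), with Lemma 9(ii), proves (c). ∎

## C Auxiliary lemmas

### C.1 Population quantities

**Lemma 6.** If the jump has scale $j$, there are $A^*\in\mathcal A_j$ and $s^*\in\{-1,1\}$ such that $s^*(m_{\Delta+1}-m_\Delta)\ge3\kappa_j/4$ on $A^*$.

*Proof.* For some cell and some sign, the supremum of this function is $\kappa\ge\kappa_j$. Its oscillation on the cell is at most $2Lh_j\le\kappa_j/4$. ∎

**Lemma 7.** Let $f$ take values in an interval of length one and be affine with slope $1/(12\tau)$ on $m_1(x)\pm5\tau/4$. If $|m_i(x)-m_1(x)|\le\tau/4$, then
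$$\Big|\mathbb E\{f(Y_i)\mid X_i=x\}-f(m_1(x))-\frac{m_i(x)-m_1(x)}{12\tau}\Big|\le\frac{2\sigma}\tau e^{-\tau^2/(4\sigma^2)}.$$
Suppose that these conditions hold with $\tau=\tau_j$, for all $x\in A$ and at two times $i,i'$, where $f$ may depend on $x$. Then
$$\Big|\mathbb E\big[\mathbb 1\{X_i\in A\}f(Y_i)-\mathbb 1\{X_{i'}\in A\}f(Y_{i'})\big]-\frac1{12\tau_j}\int_A(m_i-m_{i'})\,d\mu\Big|\le\frac{r_j\mu(A)}{100}.\tag{9}$$

*Proof.* The quantity $f(m_i(x)+\xi_i)-f(m_i(x))-\xi_i/(12\tau)$ vanishes when $|\xi_i|\le\tau$. Otherwise its modulus is at most $13|\xi_i|/(12\tau)$. Given $X_i$, the error $\xi_i$ is centred, and Cauchy–Schwarz gives
$$\mathbb E(|\xi_i|\mathbb 1\{|\xi_i|>\tau\}\mid X_i)\le\sqrt2\,\sigma e^{-\tau^2/(4\sigma^2)}.$$
This proves the first claim. For $\tau=\tau_j$, the bound is at most $24r_j2^{\lambda_j}e^{-16\lambda_j}\le r_j/200$. Integrating over $A$ gives (9). ∎

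### C.2 Sample terms

**Lemma 8.** If $k\ge C_0n_jx$, an average of $k$ independent $\pm V$ variables differs from its mean by more than $r_jp_j/100$ with probability at most $2e^{-10x}$.

*Proof.* Hoeffding's inequality gives the bound $2\exp\{-k/(2\cdot2700^2\,n_j)\}$. ∎

### C.3 Information shared between scales

**Lemma 9.** In the notation of the proof of Theorem 3, the following hold.

(i) $n_jI_{j,\theta}(Q)\le C$ for all $j$, all $\theta$ and all $\alpha$-LDP channels $Q$.

(ii) For each finite set $\mathcal J$ of scales $j\ge j_0$, there is a law for $\theta$ such that $\sum_{j\in\mathcal J}n_j\mathbb E_\theta I_{j,\theta}(Q)\le C$ for all $\alpha$-LDP channels $Q$.

(iii) If these scales are noisy and share a truncation level, this law can be chosen with $a=\rho=0$. Then $P_{j,\theta}$ does not depend on $(j,\theta)$.

*Proof.* In each construction, the total variation of $P'-P$ is at most $Cr_jp_j=C/(\alpha\sqrt{n_j})$. Together with $|F_z|\le2\alpha$, this gives (i).

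For $j\ge j_0$, let $\nu_{j,\rho}$ be the signed measure $\alpha\sqrt{n_j}(P'-P)$ at $x_0=0$ and $a=0$. For general $\theta$, the corresponding measure is its translate by $(x_0,a)$. Let $\rho$ be uniform on $[-L/2,L/2]$. We claim that the Fourier transforms satisfy
$$\sum_{j\ge j_0}\mathbb E_\rho|\hat\nu_{j,\rho}(\omega,\zeta)|^2\le C\quad\text{for all }(\omega,\zeta)\in\mathbb R^d\times\mathbb R.\tag{10}$$

For noisy $j$, since $\phi$ is smooth and has integral zero,
$$|\hat\nu_{j,\rho}(\omega,\zeta)|\le C|\hat\phi(\delta_j\omega)|\le C\min\{\delta_j|\omega|,(\delta_j|\omega|)^{-1}\}.\tag{11}$$
For the other $j$,
$$|\hat\nu_{j,\rho}(\omega,\zeta)|\le C\Big|\int_{[0,1]^d}e^{-\mathrm i\delta_j(\omega\cdot x+\zeta\rho x_1)}\{e^{-\mathrm i\zeta\kappa_j\phi(x)}-1\}\,dx\Big|.$$
This integral has modulus at most $\kappa_j|\zeta|$. As a function of $\delta_j\zeta\rho$, it is also the Fourier transform of a function of $x_1\in[0,1]$ that is bounded by 2. By Plancherel's theorem, its mean square over $\rho$ is at most $8\pi/(L\delta_j|\zeta|)$. Since $L\delta_j\asymp\kappa_j$,
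$$\mathbb E_\rho|\hat\nu_{j,\rho}(\omega,\zeta)|^2\le C\min\{(\kappa_j|\zeta|)^2,(\kappa_j|\zeta|)^{-1}\}.$$
Both $\delta_j$ and $\kappa_j$ are geometric sequences, so (10) follows.

Choose $a_0>0$ such that every $\nu_{j,\rho}$ with $j\in\mathcal J$ is supported in $\{|y|\le a_0\}$. Let $(x_0,a)$ be uniform on $[0,1/2]^d\times[-a_0,a_0]$, independently of $\rho$. Setting $F_z$ to zero outside $\mathcal X\times[-2a_0,2a_0]$ changes none of the integrals $\int F_z\,d(P'-P)$, and gives $\|F_z\|_2^2\le16\alpha^2a_0$.

As functions of $(x_0,a)$, these integrals are convolutions. Plancherel's theorem and (10) give
$$\sum_{j\in\mathcal J}\alpha^2n_j\,\mathbb E_\theta\Big\{\int F_z\,d(P'-P)\Big\}^2\le\frac C{a_0}\int|\hat F_z|^2\sum_{j\in\mathcal J}\mathbb E_\rho|\hat\nu_{j,\rho}|^2\le C\alpha^2.$$
Integrating against $Q^*$ proves (ii).

In case (iii), $y_*$ and $p_*$ are common to all the scales. With $a=0$ and $G_z(x)=\{F_z(x,y_*)-F_z(x,-y_*)\}\mathbb 1\{x\in\mathcal X\}$,
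$$\int F_z\,d(P'-P)=\frac{\kappa_j}{2y_*}\int G_z(x)\,\phi\Big(\frac{x-x_0}{\delta_j}\Big)dx.$$
Here $\|G_z\|_2\le4\alpha$ and $\alpha\sqrt{n_j}\,\kappa_j\delta_j^d/y_*\le C$. Take $x_0$ uniform on $[0,1/2]^d$. Plancherel's theorem on $\mathbb R^d$ and the second inequality of (11) give the same bound as before. ∎

## D Proof of the result in Appendix A

**Step 1 (the procedure).** As $L\le\sigma$, we have $1/p_j\le c_{\min}^{-1}2^{4d\lambda_j}$. Put $\tau=K_1\tau_j$ and $r=r_j/K_1$. For a large constant $K_1\ge1$, the first bound of Lemma 7 is at most
$$24r2^{\lambda_j}e^{-16K_1^2\lambda_j}\le rp_j/200.$$

Split the users into consecutive batches of size $k=\lceil C_0K_1^2n_j\rceil$. For each $N\in\{2,4,8,\dots\}$ with $D_N=\lceil200\log(N/\gamma)\rceil\le N/2$, draw $D_N$ independent uniform vectors in $\{-1,1\}^{\mathcal A_j}$ from the public seed. Assign them cyclically to the batches $N/2+1,\dots,4N$.

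A user with sign vector $s$ and $X_i\in A$ reports $(s_Af_{\tau,\ell}(Y_i))_{\ell=1}^3$. Each user serves at most three values of $N$, so the concatenated vector has $\ell_1$-norm at most 9.

After each batch with index in $[N+D_N,4N]$, compare each of the last $D_N$ batches with the first batch assigned the same draw. A comparison is *positive* if the median over $\ell$ of the absolute differences of batch averages exceeds $rp_j/3$. Stop if at least $D_N/4$ comparisons are positive.

**Step 2 (one comparison).** The oscillation of $m_1$ on $\mathcal X$ is at most $L\le\tau/4$. As in the proof of Theorem 1, two indices $\ell$ therefore satisfy the conditions of Lemma 7, now on all of $\mathcal X$. Given $s$, Hoeffding's inequality puts all six averages within $rp_j/100$ of their means with probability at least $7/8$. Without a change, a comparison is thus positive with probability at most $1/8$.

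Now let the two batches lie on opposite sides of a jump of scale $j$. Condition on every sign except that of the cell $A^*$ in Lemma 6. With probability at least $1/2$,
$$\frac1{12\tau}\Big|\sum_{A\in\mathcal A_j}s_A\int_A(m_{\Delta+1}-m_\Delta)\,d\mu\Big|\ge\frac34rp_j.$$
The comparison is then positive with overall probability at least $3/8$.

**Step 3 (upper bound).** The $D_N$ comparisons made at one time use disjoint users and independent signs, so they are independent. By Hoeffding's inequality, in either situation of Step 2 the decision is wrong with probability at most $e^{-D_N/32}\le(\gamma/N)^6$. The false alarm probability is at most $\sum_N3N(\gamma/N)^6\le\gamma/2$.

Given $\Delta\ge Cn_j\log(1/\gamma)$, choose $N\le\lfloor\Delta/k\rfloor<2N$. For large $C$, we have $D_N\le N/2$. At batch $\lfloor\Delta/k\rfloor+1+D_N$, all $D_N$ comparisons straddle the change. Hence, with probability at least $1-\gamma$,
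$$0<\hat t-\Delta\le(D_N+1)k\lesssim n_j\log\{\Delta/(n_j\gamma)\}.$$

**Step 4 (lower bound).** Take $P$ and $P'$ from the proof of Theorem 3. Compare the model that switches from $P$ to $P'$ after time $H$ with the model that has law $P'$ throughout. The event $\{\hat t\le H+\epsilon_j\}$ has probability at least $3/4$ under the first and at most $\gamma$ under the second. Only the first $H$ reports contribute to the divergence, so (6) and Lemma 9(i) give $H\ge cn_j\log(1/\gamma)$.

If $\epsilon_j>H$, then $\epsilon_j/n_j\ge\max\{c\log(1/\gamma),\log(H/n_j)\}$, which suffices. Otherwise, Theorem 3(a) with $x=\epsilon_j/n_j$ gives
$$\log\{H/(n_j\gamma)\}\le x/c+\log x\le(1+1/c)x.\qquad∎$$
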